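\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Almost periods and forecasting]{Almost periods and the sample complexity of forecasting Lipschitz dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a factor depending only on $d$, the minimax error of forecasting an unknown deterministic Lipschitz system with hidden state in $\mathbb R^d$ from noisy observations.
The rate is governed by $\lfloor d/2\rfloor+1$ rather than by $d$, and it follows from a sharp count of the almost periods of an orbit.
In particular, we find the burn-in time of nonexpansive systems in the sense of Hazan, Shalev-Shwartz and Srebro, with no observability or spectral assumption.
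\end{abstract}

\maketitle

\section{Introduction}

This paper asks how long an unknown nonlinear system with hidden state must be observed before it can be forecast.
We answer this for deterministic Lipschitz dynamics, by showing that every orbit has many almost periods and that a learner can exploit them without seeing the state.

Fix an integer $d\ge2$, a Lipschitz constant $\gamma\in[1,2]$ and a noise level $\sigma\in[0,1]$.
Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$.
A \emph{system} consists of a $\gamma$-Lipschitz map $\Phi:\mathbb B\to\mathbb B$, a $1$-Lipschitz function $h:\mathbb B\to[-1,1]$ and a point $x(0)\in\mathbb B$, all unknown.
It generates
\begin{equation*}
x(t+1)=\Phi(x(t)),\qquad \theta(t)=h(x(t)),\qquad y(t)=\theta(t)+\sigma\xi(t),
\end{equation*}
where the $\xi(t)$ are independent standard Gaussian variables. Only $y$ is observed.
The minimax risk at time $t\ge1$ and horizon $H\ge1$ is
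\begin{equation*}
\mathcal R(t,H):=\inf_{\hat y}\ \sup_{\Phi,h,x(0)}\mathbb E\,|\hat y-\theta(t+H-1)|^2,
\end{equation*}
where $\hat y$ ranges over all predictors based on $y(0),\dots,y(t-1)$.
The expectation is the excess squared loss over a predictor that knows the system.

Hazan, Shalev-Shwartz and Srebro \cite{HSS} call a class \emph{dynamically learnable} if, for each $\eta>0$, the one-step excess loss can be kept below $\eta$ at \emph{every} time after a burn-in $T(\eta)$.
They pose the problem of relating $T(\eta)$ to the structure of the dynamics.
They single out bounded trajectories and $1$-Lipschitz maps as the basic regularity conditions, and they treat symmetric linear systems.
For the nonlinear class $\gamma=1$, the best guarantees that we know are those of Dogariu, Brahmbhatt and Hazan \cite{DBH} (see also \cite{GSFH}).
They bound the total noiseless one-step loss up to time $T$ by a polynomial in $\log T$ and $\log Q_\star$, where $Q_\star$ is a condition number of a linear observer for the discretized system.
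These bounds are not uniform over the class and do not apply to individual times. As noted in \cite{GSFH}, bounds of this kind also leave multi-step forecasts open.

We start from an idea of Nakayama and Yoneda \cite{NY}.
An orbit rounded to a grid of mesh $2/K$ takes at most $(K+1)^d$ values, so it repeats itself, and the Lipschitz condition carries the repetition forward in time.
They also decompose bounded linear autoregressions into an almost periodic part and a decaying part.
For nonexpansive maps, asymptotic almost periodicity is classical \cite{E,DS}, but these results give no rate.
We make such a decomposition in finite time for nonlinear maps, and then apply the counting argument to the rotation angles in place of the state.
Put
\begin{equation*}
k:=\lfloor d/2\rfloor,\qquad D:=k+1 .
\end{equation*}
The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line, and $\asymp$ means equality up to such constants.
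We write $\|\alpha\|$ for the distance from $\alpha\in\mathbb R$ to $\mathbb Z$.

\begin{definition}\label{bohr}
Let $N\ge4$ be a power of two. An \emph{$N$-Bohr set} is a set
\begin{equation*}
B=\{4s:\ s\in\{1,\dots,L\},\ \|s\omega_a\|\le 1/q_a\ \text{ for } a=1,\dots,k\},
\end{equation*}
where $L\le N/4$ and $q_a\le N$ are positive integers and $\omega_a\in N^{-2}\mathbb Z\cap[0,1)$.
\end{definition}

There are at most $N^{3k+1}$ such sets, and all lie in $[1,N]$.

\begin{theorem}\label{periods}
Let $N\ge4$ be a power of two, let $\gamma\le1+1/N$, and let $m$ be an integer with $1\le m\le N/4$.
For every orbit there is an $N$-Bohr set $B$ with $|B|\ge m$ such that
\begin{equation}\label{ap}
|x(i+p)-x(i)|\le C\gamma^i\Big(\frac mN\Big)^{1/D}\quad\text{for all } p\in B\text{ and } i\ge N .
\end{equation}
\end{theorem}

Counting grid cells in the state space gives only the exponent $1/d$.
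The exponent $1/D$ is the true one, as our main theorem shows.

\begin{theorem}\label{minimax}
Let $n:=\min\{t,1/(\gamma-1)\}$, so that $n=t$ when $\gamma=1$. For $1\le H\le n$,
\begin{equation}\label{rate}
\mathcal R(t,H)\asymp\Big(\frac Hn\Big)^{2/D}+\Big(\frac{\sigma^2\log n}{n}\Big)^{2/(D+2)} .
\end{equation}
\end{theorem}

Thus the class is dynamically learnable exactly when $\gamma=1$.
In that case, solving \eqref{rate} for $t$ with $H=1$ gives
\begin{equation*}
T(\eta)\asymp\eta^{-D/2}+\sigma^2\eta^{-D/2-1}\log(1/\eta)\qquad(0<\eta\le c).
\end{equation*}
The predictor in Theorem \ref{minimax} averages past observations over a Bohr set of lags and uses $n^{O(d)}$ operations.
It selects the set by the method of commuting kernels, which is due to Goldenshluger and Lepski \cite{GL} (see \cite{JN} for related adaptive predictors).

Without noise a much simpler rule is optimal.
It is the method of analogues \cite{L}, recently studied as context parroting \cite{ZG}, with a long motif and the maximum norm.
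Its error has been related to the dimension of an ergodic attractor in \cite{FS,ZG}. The following bound holds for every orbit, including its transient.

\begin{theorem}\label{analog}
Let $\gamma=1$ and $\sigma=0$. For $t\ge3H$, put $\ell:=\lfloor t/3\rfloor$ and choose
\begin{equation*}
\hat p\in\argmin_{H\le p\le\ell}\ \max_{t-\ell\le i<t}|y(i)-y(i-p)| .
\end{equation*}
Then
\begin{equation}\label{copy}
|y(\tau)-y(\tau-\hat p)|\le C(H/t)^{1/D}\quad\text{for } t\le\tau<t+H .
\end{equation}
Moreover, the minimax total squared one-step loss over the times $1,\dots,T$ $(T\ge2)$ is at most $C\log T$ if $d\le3$, and is $\asymp T^{1-2/D}$ if $d\ge4$.
\end{theorem}

This rule does not use $d$ and takes $O(t^2)$ operations.
By the last assertion, a polylogarithmic bound as in \cite{DBH} can be had without $Q_\star$ for $d\le3$, and by no algorithm for $d\ge4$.

\begin{remark}
Our results concern the worst case over the class; on a system with small $Q_\star$ the bound of \cite{DBH} can be much smaller.
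We do not treat process noise. Our constants grow quickly with $d$, and their best order remains open.
\end{remark}

\section{Proof of theorems}

For an interval of integers $I$, let $\bar I:=I\cup\{1+\max I\}$.
For a sequence $v$ in a Euclidean space, put
\begin{equation*}
E_{ij}(v):=\langle v_i,v_j\rangle-\langle v_{i+1},v_{j+1}\rangle .
\end{equation*}
By polarization,
\begin{equation}\label{polar}
2E_{ij}(v)=E_{ii}(v)+E_{jj}(v)+|v_{i+1}-v_{j+1}|^2-|v_i-v_j|^2 .
\end{equation}
We also use the following consequence of $|a|=2\max\{a,0\}-a$:
\begin{equation}\label{onesided}
\text{if } a_{ij}\le a'_{ij}\text{ and } a'_{ij}\ge0,\text{ then }\ \sum|a_{ij}|\le2\sum a'_{ij}+\Big|\sum a_{ij}\Big| .
\end{equation}
Two lemmas are needed. The first extracts a rotation from a sequence whose inner products are nearly invariant under the shift.

\begin{lemma}\label{rotation}
Let $A\ge1$, $w>0$, and let $(v_i)_{i\in\bar I}$ lie in a Euclidean space of dimension at most $d$. Suppose that
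\begin{equation*}
\max_{i\in\bar I}|v_i|^2\le Aw^2,\qquad \sum_{i\in I}|v_i|^2\ge|I|w^2,\qquad\sum_{i,j\in I}|E_{ij}(v)|\le A|I|w^2 .
\end{equation*}
Then there are a nonzero subspace $V'$, with orthogonal projection $P$, and an orthogonal map $U'$ of $V'$ such that
\begin{equation*}
\sum_{i\in I}|Pv_{i+1}-U'Pv_i|\le C(A,d)\,w .
\end{equation*}
\end{lemma}

\begin{proof}
Scale so that $w=1$ and write $\nu=|I|$. All sums run over $I$. The constants in $O(\cdot)$ depend only on $A$ and $d$, and matrices are measured in operator norm. Put
\begin{equation*}
\Sigma=\frac1\nu\sum_j v_jv_j^T,\qquad\Sigma'=\frac1\nu\sum_j v_{j+1}v_{j+1}^T,\qquad\Gamma=\frac1\nu\sum_j v_{j+1}v_j^T .
\end{equation*}
By telescoping, $\Sigma'-\Sigma=O(1/\nu)$. Hence the vectors
\begin{equation*}
r_i:=\Gamma v_i-\Sigma v_{i+1}=\frac1\nu\sum_jE_{ij}(v)\,v_{j+1}+(\Sigma'-\Sigma)v_{i+1}
\end{equation*}
satisfy $\sum_i|r_i|=O(1)$.
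The averages of $r_iv_i^T$ and of $r_iv_{i+1}^T$ are $\Gamma\Sigma-\Sigma\Gamma$ and $\Gamma\Gamma^T-\Sigma\Sigma'$. Therefore
\begin{equation}\label{commute}
\Gamma\Sigma-\Sigma\Gamma=O(1/\nu),\qquad\Gamma\Gamma^T-\Sigma^2=O(1/\nu).
\end{equation}

Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $\Sigma$, and put $\lambda_{q+1}=0$.
The trace is at least $1$, so $\lambda_1\ge1/d$, and $\lambda_g-\lambda_{g+1}\ge d^{-2}$ for some $g\le q$.
Let $V'$ be the span of the first $g$ eigenvectors and let $\Sigma_1$ be the restriction of $\Sigma$ to $V'$. Then $\Sigma_1^{-1}=O(1)$.
In the eigenbasis, the entries of $\Gamma\Sigma-\Sigma\Gamma$ are $(\lambda_b-\lambda_a)\Gamma_{ab}$. So \eqref{commute} gives
\begin{equation*}
F:=P\Gamma(1-P)=O(1/\nu).
\end{equation*}
The map $Q:=\Sigma_1^{-1}P\Gamma|_{V'}$ now satisfies
\begin{gather*}
\sum_i|QPv_i-Pv_{i+1}|=\sum_i|\Sigma_1^{-1}(Pr_i-Fv_i)|=O(1),\\
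QQ^T=\Sigma_1^{-1}(P\Gamma\Gamma^TP-FF^T)\Sigma_1^{-1}=1+O(1/\nu).
\end{gather*}
Take a polar decomposition $Q=(QQ^T)^{1/2}U'$.
Since $|\sqrt\lambda-1|\le|\lambda-1|$ for $\lambda\ge0$, we have $Q-U'=O(1/\nu)$, and the lemma follows.
\end{proof}

The second lemma says that a single leftover coordinate costs nothing. It is needed for odd $d$.

\begin{lemma}\label{line}
Let $M\ge8$ be a power of two, $\kappa>0$, and $V$ a Euclidean space.
Let $z_l=(u_l,v_l)\in V\times\mathbb R$ $(0\le l\le M)$ satisfy
\begin{gather*}
|z_{i+1}-z_{j+1}|^2\le(1+3/M)|z_i-z_j|^2\qquad(0\le i,j<M),\\
\sum_{l<M}|u_{l+1}-u_l|\le M\kappa,\qquad\max_l|v_l|\le M\kappa .
\end{gather*}
Then $|z_{l+2}-z_l|\le C\kappa$ for some $l$.
\end{lemma}

\begin{proof}
Scale so that $\kappa=1$ and put $e_l=|u_{l+1}-u_l|$.
Let $l^*\in\{0,\dots,M\}$ minimize $\sum_{i<l}e_i-2l$.
The minimum is at most $-M$, so $l^*\ge M/2$. Minimality also gives
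\begin{equation}\label{sun}
\sum_{l^*-\nu\le i<l^*}e_i\le2\nu\qquad(1\le\nu\le l^*).
\end{equation}
Let $\Delta(\nu)$ be the diameter of $\{z_l:l^*-\nu\le l\le l^*\}$; it is at most $3M$.
If $\Delta(2)\le50$, we are done.
Otherwise let $\nu$ be the largest power of two in $[2,M/4]$ with $\Delta(\nu)>25\nu$.
Then $\Delta(2\nu)\le50\nu$, by maximality if $\nu<M/4$ and by the bound $3M$ if $\nu=M/4$.
For $J=\{l^*-2\nu,\dots,l^*-1\}$ we thus have
\begin{equation}\label{diam}
|u_i-u_j|\le4\nu,\qquad|z_i-z_j|\le50\nu\qquad(i,j\in\bar J).
\end{equation}
Translate $v$ so that $\sum_{i\in J}v_i=0$. Then $|v_i|\le50\nu$ on $\bar J$.
We check the other two hypotheses of Lemma \ref{rotation} for $v$ on $J$, with $w=\nu$.

There are $j<j+r$ in $[l^*-\nu,l^*]$ with $|z_{j+r}-z_j|>25\nu$.
Since $(1+3/M)^{M/2}<5$, we get $|z_{i+r}-z_i|>5\nu$ for each of the $\nu$ indices $i\in[l^*-2\nu,l^*-\nu)$.
For these, $i+r\in J$, and \eqref{diam} gives $|v_{i+r}-v_i|\ge3\nu$, so $v_i^2+v_{i+r}^2\ge9\nu^2/2$.
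Hence $\sum_{i\in J}v_i^2\ge9\nu^3/4\ge|J|\nu^2$.

Next put $G_{ij}=(v_{i+1}-v_{j+1})^2-(v_i-v_j)^2$ for $i,j\in J$. By the first hypothesis and \eqref{diam},
\begin{align*}
G_{ij}&\le|u_i-u_j|^2-|u_{i+1}-u_{j+1}|^2+\frac3M(50\nu)^2\\
&\le8\nu(e_i+e_j)+C\nu .
\end{align*}
In $\sum_{i,j}G_{ij}$ everything cancels except at most $C\nu$ boundary terms, each of size at most $C\nu^2$.
So \eqref{onesided} and \eqref{sun} give $\sum_{i,j}|G_{ij}|\le C\nu^3$.
Now average \eqref{polar} over $j\in J$.
The mean of $v_j$ is $0$ and that of $v_{j+1}$ is at most $25$ in absolute value, so the mean of $E_{ij}(v)$ is at most $C\nu$ in absolute value.
The same holds for the mean of $E_{jj}(v)$, by telescoping. Thus
\begin{equation*}
|E_{ii}(v)|\le C\nu+\frac1{2\nu}\sum_{j\in J}|G_{ij}| ,
\end{equation*}
and a second use of \eqref{polar} gives $\sum_{i,j}|E_{ij}(v)|\le C\nu^3$.

Lemma \ref{rotation} yields $U'\in\{1,-1\}$ with $\sum_{i\in J}|v_{i+1}-U'v_i|\le C\nu$. We have
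\begin{equation*}
|z_{i+2}-z_i|\le e_i+e_{i+1}+|v_{i+1}-U'v_i|+|v_{i+2}-U'v_{i+1}| .
\end{equation*}
The sum of the right side over the $2\nu-1$ indices with $i,i+1\in J$ is at most $C\nu$, so one of its terms is at most $C$.
\end{proof}

\vspace{0.3cm}
\noindent
{\it Proof of Theorem \ref{periods}.}
Put $\epsilon=2(m/N)^{1/D}$. Since $D\ge2$, we have $\epsilon\ge2N^{-1/2}$.
If $\epsilon>1/16$, the set with $L=N/4$ and all $q_a=1$ will do. So assume $\epsilon\le1/16$.
By Brouwer's theorem $\Phi$ has a fixed point $o$. Put $x_i=(x(i)-o)/2$.
Then $|x_i|\le1$, $|x_i-x_j|\le1$ and $\gamma^2\le1+3/N$, so
\begin{equation}\label{start}
E_{ii}(x)\ge-3/N,\qquad|x_{i+1}-x_{j+1}|^2-|x_i-x_j|^2\le3/N .
\end{equation}

\smallskip
\emph{Step 1: removing rotations.}
A \emph{configuration with constant $A\ge1$} consists of an interval $I\subset\{0,\dots,N-1\}$ whose length is a power of two, a subspace $V\subset\mathbb R^d$, an orthogonal map $U$ of $V$, and numbers $b_i\ge0$ $(i\in I)$, subject to the following conditions.
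Write $w=\sqrt{|I|/N}$, and let $u_i$ and $v_i$ be the projections of $x_i$ on $V$ and $V^\perp$. We require $w\ge16\epsilon$ and
\begin{itemize}
\item[(i)] $\sum_{i\in I}b_i\le Aw^2$;
\item[(ii)] $w|u_{i+1}-Uu_i|\le b_i$, \ $E_{ij}(v)\le b_i+b_j$ \ and \ $|E_{ii}(v)|\le2b_i$ for $i,j\in I$;
\item[(iii)] $|v_i|^2\le4Aw^2$ for $i\in\bar I$.
\end{itemize}
We begin with $I=\{0,\dots,N-1\}$, $V=\{0\}$ and $b_i=|E_{ii}(x)|+1/N$.
By \eqref{start} and telescoping, $\sum_i|E_{ii}(x)|\le\sum_iE_{ii}(x)+6\le7$.
By \eqref{polar} and \eqref{start}, this is a configuration with constant $8$.

As long as $\dim V<2k$ and $w>32\epsilon$, we make the following move.
Replace $I$ by that half of it on which the sum of the $b_i$ is smaller, breaking ties arbitrarily. This is possible because $|I|=Nw^2>1$.
From now on $I$ and $w$ refer to the half. Then $w\ge16\epsilon$, and (i) and (ii) still hold.
If (iii) also holds, the move is over.

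Suppose that (iii) fails. On $\bar I$ we still have $|v_i|^2\le8Aw^2$, by (iii) for the previous interval.
Some $|v_i|^2$ exceeds $4Aw^2$, and the oscillation of $|v_i|^2$ on $\bar I$ is at most $\sum_{i\in I}|E_{ii}(v)|\le2Aw^2$.
Hence $|v_i|^2\ge w^2$ throughout $\bar I$. Furthermore,
\begin{equation*}
\Big|\sum_{i,j\in I}E_{ij}(v)\Big|=\bigg|\Big|\sum_{i\in I}v_i\Big|^2-\Big|\sum_{i\in I}v_{i+1}\Big|^2\bigg|\le32A|I|w^2 ,
\end{equation*}
so $\sum_{i,j\in I}|E_{ij}(v)|\le36A|I|w^2$ by \eqref{onesided}, (i) and (ii).
Apply Lemma \ref{rotation} in $V^\perp$ to obtain $V'$, $P$ and $U'$, and put $f_i=Pv_{i+1}-U'Pv_i$. Then $\sum_{i\in I}|f_i|\le C(36A,d)\,w$, and
\begin{equation*}
|E_{ij}(Pv)|=|\langle f_i,Pv_{j+1}\rangle+\langle U'Pv_i,f_j\rangle|\le\sqrt{8A}\,w\,(|f_i|+|f_j|).
\end{equation*}
Also $E_{ij}(v-Pv)=E_{ij}(v)-E_{ij}(Pv)$. It follows that
\begin{equation*}
I,\qquad V\oplus V',\qquad U\oplus U',\qquad b_i+\sqrt{8A}\,w|f_i|
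\end{equation*}
form a configuration whose constant depends only on $A$ and $d$. This completes the move.

Each move halves $|I|$, so the process stops. The constant changes only when $\dim V$ increases, so its final value is at most $C$.
The final configuration falls into one of two cases.
\begin{itemize}
\item[(a)] $\dim V\ge2k$. Then $\dim V^\perp\le1$, and the last move enlarged the subspace. Write $V=V_0\oplus V_1$, where $V_1$ is the part added in that move.
\item[(b)] $\dim V<2k$ and $w\le32\epsilon$. Put $V_0=V$ and $V_1=\{0\}$.
\end{itemize}
In both cases $V_0$ and $V_1$ are invariant under $U$, we have $\dim V_0<2k$, and the projection of $x_i$ on $V_1$ has norm at most $Cw$ for $i\in\bar I$. Moreover,
\begin{equation}\label{structure}
\sum_{i\in I}|u_{i+1}-Uu_i|\le Cw,\qquad\max_{i\in\bar I}|v_i|\le Cw .
\end{equation}

\smallskip
\emph{Step 2: discretizing the angles.}
Split $V_0$ and $V_1$ orthogonally into lines on which $U=\pm1$ and planes on which $U$ is a rotation.
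There are at most $k$ planes, and at most $k-1$ of them lie in $V_0$.
List those in $V_0$ first, so that a $k$-th plane, if there is one, lies in $V_1$.
Let $2\pi\omega_a$ be the angle of $U^2$ on the $a$-th plane, and put $\omega_a=0$ if there is no such plane.
Round each $\omega_a$ down, modulo $1$, to a multiple of $N^{-2}$. For $s\le N$ this changes $\|s\omega_a\|$ by at most $1/N\le\epsilon$. Thus
\begin{equation}\label{angles}
|U^{2s}u_i-u_i|\le C\Big(\epsilon+\sum_{a<k}\|s\omega_a\|+w\|s\omega_k\|\Big)\qquad(i\in\bar I,\ 1\le s\le N).
\end{equation}
Let $B$ be the $N$-Bohr set given by these $\omega_a$ and
\begin{equation*}
L=\lfloor Nw\epsilon\rfloor,\qquad q_a=\lceil1/\epsilon\rceil\quad(a<k),\qquad q_k=\lceil w/\epsilon\rceil .
\end{equation*}
These parameters are allowed because $2N^{-1/2}\le\epsilon\le w/16\le1/16$.
Cut $(\mathbb R/\mathbb Z)^k$ into $q_1\cdots q_k\le2^kw\epsilon^{-k}$ boxes with sides $1/q_a$.
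Among $s=0,\dots,L$, at least
\begin{equation*}
\frac{Nw\epsilon}{2^kw\epsilon^{-k}}=2^{-k}N\epsilon^{D}=2m
\end{equation*}
values put $(s\omega_1,\dots,s\omega_k)$ in the same box. Note that $w$ cancels.
Subtracting the least of these values from the others shows that $|B|\ge2m-1\ge m$.

\smallskip
\emph{Step 3: the elements of $B$ are almost periods.}
Let $4s\in B$. The right side of \eqref{angles} is then at most $C\epsilon$.
Let $M$ be the power of two with $w/(4\epsilon)<M\le w/(2\epsilon)$. Then $M\ge8$ and $2sM\le Nw^2=|I|$.
Put $i_l=\min I+2sl\in\bar I$ and $z_l=x_{i_l}$ for $0\le l\le M$. Since $U$ is orthogonal,
\begin{equation*}
|u_{i_{l+1}}-u_{i_l}|\le C\epsilon+\sum_{i_l\le j<i_{l+1}}|u_{j+1}-Uu_j| .
\end{equation*}
Together with \eqref{structure} and $w<4M\epsilon$, this gives
\begin{equation*}
\sum_{l<M}|u_{i_{l+1}}-u_{i_l}|\le CM\epsilon,\qquad\max_l|v_{i_l}|\le CM\epsilon .
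\end{equation*}
In case (b) we have $M\le16$, so $|z_2-z_0|\le C\epsilon$.
In case (a) we apply Lemma \ref{line} with $\kappa=C\epsilon$, taking the last coordinate to be zero if $V^\perp=\{0\}$.
Its first hypothesis holds because $\gamma^{4s}\le e^{4s/N}\le e^{2/M}\le1+3/M$.
In either case $|x_{j+4s}-x_j|\le C\epsilon$ for some $j\le N$.
For $i\ge N$, the map $\Phi^{i-j}$ is $\gamma^{i}$-Lipschitz, and \eqref{ap} follows.
\qed

\vspace{0.5cm}
\noindent
{\it Proof of Theorem \ref{minimax}.}
Put $\tau=t+H-1$ and $\rho=\sigma^2(\log n)/n$. Note that $\rho\le n^{-1/2}\le1$.

\smallskip
\emph{Step 1: the upper bound.}
If $n<48H$, the prediction $0$ suffices.
Otherwise let $N$ be the largest power of two with $3N\le n$. Then $N>n/6\ge8H$, so the integer
\begin{equation*}
m=\max\big\{H,\ \lceil N\rho^{D/(D+2)}/8\rceil\big\}
\end{equation*}
is at most $N/8$.
Let $\mathcal B$ be the family of those intersections of an $N$-Bohr set with $[H,N]$ that have at least $m$ elements. It does not depend on the system.

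Since $\gamma\le1+1/n$, we may apply Theorem \ref{periods}, with $2m$ in place of $m$, to the orbit starting at $x(\tau-3N)$. Also $\gamma^{3N}\le e$.
After discarding the lags below $H$, we obtain $B^*\in\mathcal B$ with
\begin{equation}\label{bias}
|\theta(i)-\theta(i-p)|\le\delta:=C(m/N)^{1/D}\qquad(p\in B^*,\ \tau-N\le i\le\tau).
\end{equation}
For $B\in\mathcal B$ define $(\mathcal A_Bg)(i)=|B|^{-1}\sum_{p\in B}g(i-p)$. These operators commute. Put
\begin{equation*}
\Psi(B)=\max_{B'\in\mathcal B}\big|(\mathcal A_{B'}\mathcal A_By)(\tau)-(\mathcal A_{B'}y)(\tau)\big| .
\end{equation*}
We choose $\hat B\in\mathcal B$ minimizing $\Psi$ and predict $\hat y=(\mathcal A_{\hat B}y)(\tau)$.
This uses only the observations at times in $[\tau-2N,\tau-H]\subset[0,t-1]$.

Let $Z$ be the largest absolute value of the variables $\sigma(\mathcal A_B\xi)(\tau)$ and $\sigma(\mathcal A_{B'}\mathcal A_B\xi)(\tau)$ for $B,B'\in\mathcal B$.
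Each is a convex combination of the $\sigma\xi(i)$ with weights at most $1/m$, so it is a centered Gaussian of variance at most $\sigma^2/m$.
There are at most $2N^{6k+2}$ of them. Hence $\mathbb EZ^2\le C\sigma^2(\log N)/m$.

By \eqref{bias}, $\Psi(\hat B)\le\Psi(B^*)\le\delta+2Z$. Evaluating all sequences at $\tau$, we get
\begin{align*}
|\hat y-\theta(\tau)|&\le|\mathcal A_{\hat B}y-\mathcal A_{\hat B}\mathcal A_{B^*}y|+|\mathcal A_{B^*}\mathcal A_{\hat B}y-\mathcal A_{B^*}y|+|\mathcal A_{B^*}y-\theta|\\
&\le\Psi(B^*)+\Psi(\hat B)+\delta+Z\le3\delta+5Z .
\end{align*}
The choice of $m$ gives $\delta^2\le C(H/n)^{2/D}+C\rho^{2/(D+2)}$ and $\mathbb EZ^2\le C\rho^{2/(D+2)}$. This proves the upper bound.

\smallskip
\emph{Step 2: a family of spirals.}
Identify $\mathbb R^d$ with $\mathbb C^k$ or with $\mathbb C^k\times\mathbb R$.
For $\omega\in\mathbb R^k$, let $O_\omega$ multiply the $a$-th complex coordinate by $e^{2\pi\mathrm i\omega_a}$ and fix the real coordinate, if any.
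Put $\lambda=(1+1/n)^{-1}$ if $n=t$, and $\lambda=1+1/n=\gamma$ if $n<t$.
Let $\Phi$ be $\lambda O_\omega$ followed by the nearest-point projection onto $\mathbb B$. This map is $\gamma$-Lipschitz.
With $x^*=(8\sqrt k)^{-1}(1,\dots,1)\in\mathbb C^k$, consider the orbit
\begin{equation*}
x(\tau-s)=\lambda^{-s}O_\omega^{-s}x^*\qquad(0\le s\le\tau).
\end{equation*}
It lies in $\mathbb B$, since $|x^*|=1/8$ and, when $n=t$, we have $\tau\le2n$ and $\lambda^{-s}\le e^2<8$.

For $r>0$ and real $\alpha$ we have $|re^{2\pi\mathrm i\alpha}-1|\ge\max\{|r-1|,\|\alpha\|\}$.
Bernoulli's inequality gives $|\lambda^{-s}-1|\ge s/(n+s)$. So, with $c_0=(16\sqrt k)^{-1}$,
\begin{equation*}
|x(\tau-s)-x^*|\ge c_0\max\big\{\min\{1,s/n\},\|s\omega_1\|,\dots,\|s\omega_k\|\big\}.
\end{equation*}
For $0<\epsilon\le1/2$ put
\begin{equation*}
S_\omega=\{s\in\mathbb Z:\ 1\le s\le n\epsilon,\ \|s\omega_a\|\le\epsilon\ \text{ for all }a\}.
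\end{equation*}
Then
\begin{equation}\label{far}
|x(\tau-s)-x(\tau)|\ge c_0\epsilon\qquad(1\le s\le\tau,\ s\notin S_\omega).
\end{equation}
Take $h(x)=\max\{c_0\epsilon-|x-x^*|,0\}$. Then $\theta(\tau)=c_0\epsilon$, while the vector $\theta_\omega:=(\theta(0),\dots,\theta(t-1))$ has entries in $[0,\epsilon]$ and vanishes outside $\tau-S_\omega$.
We compare these systems with a \emph{null system}, for which $h=0$.

\smallskip
\emph{Step 3: the first term of the lower bound.}
Choose
\begin{equation}\label{choice}
\epsilon=\tfrac12(H/n)^{1/D},\qquad\omega_a=(2\epsilon)^a/H .
\end{equation}
Let $s\in S_\omega$. Then $s\omega_k\le n\epsilon\omega_k=1/2$, so $s\omega_k=\|s\omega_k\|\le\epsilon$.
If $a>1$ and $s\omega_a\le\epsilon$, then $s\omega_{a-1}\le1/2$, so $s\omega_{a-1}\le\epsilon$ in the same way.
Hence $s\omega_1\le\epsilon$, that is, $s\le H/2$.
The observed times correspond to $s\ge H$, so $\theta_\omega=0$.
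The data therefore have the same law as under the null system, and $\mathcal R(t,H)\ge(c_0\epsilon/2)^2\ge c(H/n)^{2/D}$.

\smallskip
\emph{Step 4: the second term of the lower bound.}
We use the standard second moment method \cite{IS}. We may assume $\rho>0$. Put
\begin{equation*}
\epsilon=\tfrac14\rho^{1/(D+2)},\qquad\mu=n\epsilon(2\epsilon)^k,\qquad\Lambda=2\mu\epsilon^2/\sigma^2=2^{-D-4}\log n .
\end{equation*}
For independent uniform $\omega,\omega'\in[0,1)^k$, we have $\mathbb E|S_\omega|\le\mu$ and $\mathbb E|S_\omega\cap S_{\omega'}|\le\mu(2\epsilon)^k\le2\epsilon\mu$.
Let $\mathsf Q$ be the uniform law conditioned on $|S_\omega|\le2\mu$, an event of probability at least $1/2$.
For independent $\omega,\omega'$ with law $\mathsf Q$, the variable $X=\langle\theta_\omega,\theta_{\omega'}\rangle/\sigma^2$ then satisfies
\begin{equation*}
0\le X\le\Lambda,\qquad\mathbb EX\le4\cdot2\epsilon\mu\cdot\epsilon^2/\sigma^2=4\epsilon\Lambda .
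\end{equation*}
Let $\mathsf P_0$ be the law of the data under the null system, and $\mathsf P_1$ their law when $\omega$ is drawn from $\mathsf Q$.
Integrating the product of two Gaussian likelihood ratios and using the convexity of the exponential, we find
\begin{equation*}
\chi^2(\mathsf P_1\,|\,\mathsf P_0)=\mathbb Ee^X-1\le\frac{e^\Lambda-1}{\Lambda}\,\mathbb EX\le4\epsilon e^\Lambda\le n^{-1/(2D+4)+2^{-D-4}}\le1 .
\end{equation*}
So the total variation distance is at most $1/2$, and every predictor satisfies
\begin{equation*}
\mathsf P_0(\hat y\ge c_0\epsilon/2)+\mathsf P_1(\hat y<c_0\epsilon/2)\ge1/2 .
\end{equation*}
Thus $\mathcal R(t,H)\ge(c_0\epsilon)^2/16\ge c\rho^{2/(D+2)}$. Together with Step 3, this proves \eqref{rate}.
\qed

\vspace{0.5cm}
\noindent
{\it Proof of Theorem \ref{analog}.}
Let $N$ be the largest power of two not exceeding $\ell$. Then $N>\ell/2\ge t/10$.
If $N<4H$, then \eqref{copy} follows from $|y|\le1$.
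Otherwise apply Theorem \ref{periods} with $m=H$, and let $p$ be the largest element of $B$. Then $H\le p\le\ell$ and
\begin{equation*}
|y(i)-y(i-p)|\le\delta:=C(H/t)^{1/D}\qquad(i\ge t-\ell),
\end{equation*}
because $i-p\ge t-2\ell\ge N$.
By the choice of $\hat p$, it follows that $|y(i)-y(i-\hat p)|\le\delta$ for $t-\ell\le i<t$.
For $t\le\tau<t+H$, we have $t-\ell\le\tau-p<t$ and $\tau-\hat p\ge t-\ell$. Therefore
\begin{align*}
|y(\tau)-y(\tau-\hat p)|&\le|y(\tau)-y(\tau-p)|+|y(\tau-p)-y(\tau-p-\hat p)|\\
&\qquad+|y(\tau-\hat p-p)-y(\tau-\hat p)|\le3\delta .
\end{align*}
This proves \eqref{copy}.
Taking $H=1$, and predicting $0$ for $t\le2$, we get total squared loss at most $C\sum_{t\le T}t^{-2/D}$.
This is at most $C\log T$ if $D=2$, and at most $CT^{1-2/D}$ if $D\ge3$.

For the lower bound, take the spiral \eqref{choice} with $H=1$ and $n=t=\tau=T$. Then $S_\omega$ is empty.
Since $\Phi$ is nonexpansive, \eqref{far} gives
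\begin{equation*}
|x(j)-x(i)|\ge|x(T)-x(T-j+i)|\ge c_0\epsilon\qquad(0\le i<j\le T).
\end{equation*}
Let $\zeta_0,\dots,\zeta_T$ be independent uniform signs, and put
\begin{equation*}
h(x)=\sum_{i=0}^T\zeta_i\max\{c_0\epsilon/2-|x-x(i)|,0\}.
\end{equation*}
The summands are nonzero on disjoint open balls, so $h$ is $1$-Lipschitz and $|h|\le1$.
Now $y(i)=\zeta_ic_0\epsilon/2$ is independent of the earlier observations.
Every predictor thus has expected total squared loss at least $T(c_0\epsilon/2)^2\ge cT^{1-2/D}$, and this holds for some fixed choice of the signs.
\qed

\begin{remark}
Nakayama and Yoneda \cite{NY} report that the periods of their rounded orbits are usually far below $(K+1)^d$.
For $\gamma=1$, Theorem \ref{periods} with $m=1$ gives a worst-case statement in this direction: two of the first $CK^{D}$ points of any orbit are within distance $1/K$. The last spiral above shows that the order $K^{D}$ cannot be lowered.
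We do not know the corresponding exponent for maps that are nonexpansive in an arbitrary norm on $\mathbb R^d$.
\end{remark}

\end{document}
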